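# Measuring populations of forgetting functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A study of individual differences in memory aims to learn how forgetting functions are distributed across people. We ask how many trials each person must complete, and whether choosing those trials adaptively helps. Suppose that $N$ participants each have a bounded, decreasing, convex forgetting function and each give $m$ binary responses. We prove that the minimax Wasserstein error for the population distribution is, up to constant factors,

$$\frac1{(\log N)^2}+\frac1{m^{1/4}(\log N)^{3/4}}+\frac1m .$$

The rate is the same in every $L_p$ norm with $p<\infty$ and in the supremum norm away from zero delay. With enough participants, order $1/\epsilon$ trials per person give accuracy $\epsilon$, just as for a population of coins, although measuring one person to that accuracy can require order $\epsilon^{-5/2}$ trials. The lower bound covers all adaptive procedures, and the upper bound uses delays drawn before the experiment begins.

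## 1 Introduction

People forget at different rates, and a curve averaged over people may describe none of them. An average of exponential forgetting functions, for example, can resemble a power law [3]. Describing individual differences therefore means estimating a distribution over curves.

The manuscript *Active monotonic regression* [1] proposes to make such studies affordable through adaptive testing. It models a forgetting function as bounded, decreasing and convex, and it seeks allocations of Bernoulli trials that estimate the function quickly in the $\ell_2$ or $\ell_\infty$ norm. The resulting procedure is then to be run on many people.

This plan takes for granted that a population is measured by measuring each of its members. But the responses of many people can determine a distribution even when no one's curve is well determined. The cost of the study, and the value of adaptivity in it, have to be worked out for the population problem itself.

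We determine that cost up to constants, for all numbers of participants and trials and with no parametric assumption on the population. Participants can replace trials according to a cubic law: accuracy $\epsilon$ requires $m(\log N)^3\gtrsim\epsilon^{-4}$. The exchange continues until $m$ reaches order $1/\epsilon$. Adaptivity never improves the worst-case error by more than a constant factor. This is true even in the supremum norm, where it is known to give a polynomial improvement for a single curve.

## 2 Adaptive procedures and population estimates

Adaptive designs have been used to discriminate among parametric models of retention [5]. In nonparametric regression, they leave minimax rates unchanged on Hölder classes but improve them on some spatially inhomogeneous classes [4]. For a single convex function in the supremum norm, Simchowitz, Jamieson, Suchow and Griffiths [14] give a nearly instance-optimal procedure. On piecewise linear functions it needs about $\epsilon^{-2}$ trials, where uniform sampling needs $\epsilon^{-3}$.

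Estimating a population from short tests goes back to Lord [12]. When each person is a single coin, Li, Rabani, Schulman and Swamy [11] and Tian, Kong and Valiant [15] obtain the optimal error $1/m$ for exponentially large $N$. Vinayak, Kong, Valiant and Kakade [16] obtain the optimal error $(m\log N)^{-1/2}$ over a wide range of smaller $N$. These are the closest results to ours. The multivariate bounds in [11, 15] deteriorate with the dimension, which is infinite here. Logarithmic Wasserstein rates are known for random functions observed without noise [10], and our term $(\log N)^{-2}$ is of that kind.

Several of our tools are borrowed. Smoothing by a squared band-limited function is Yudin's device [17], applied to mixtures in [11]. Truncating Taylor series unequally across variables is familiar from parametric differential equations [6]. Our lower bound combines moment matching, as in [16], with a dimension count of the kind used in approximation theory [13].

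The main new ingredient is a kernel whose largest coordinate has bounded mean in every dimension. Its translates can be estimated with variance depending only on the effective dimension of the problem.

## 3 Populations of forgetting functions

### 3.1 Problem description

Let $\mathcal F$ be the set of continuous, non-increasing, convex functions $f:[0,1]\to[0,1]$. The model in [1] also requires differentiability. Our upper bounds do not need it and our lower bounds use smooth functions, so the theorems hold with either definition.

A *population* is a Borel probability measure $P$ on $\mathcal F$. Participants have independent functions $f_1,\dots,f_N\sim P$. A trial on participant $i$ at delay $t$ returns a fresh Bernoulli variable with mean $f_i(t)$. A *procedure* gives each participant at most $m$ trials and then outputs a population $\widehat P$. It may randomize, interleave participants, and base each choice on all earlier responses.

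For $0<\gamma\le1$, write $\|g\|_{\infty,\gamma}=\sup_t t^\gamma|g(t)|$. We compare curves in any seminorm that satisfies, for some $\gamma$ and positive constants $c_*,C_*$,

$$c_*\int_{1/2}^1|g(t)|\,dt\ \le\ \|g\|\ \le\ C_*\|g\|_{\infty,\gamma}. \tag{1}$$

Examples are the $L_p[0,1]$ norm for $1\le p<\infty$ (take $\gamma<1/p$), the supremum over $[t_0,1]$ for $0<t_0\le1/2$, and $\|\cdot\|_{\infty,\gamma}$ itself.

The Wasserstein distance $W(P,Q)$ is the infimum of $\mathbb E\|f-g\|$ over couplings of $f\sim P$ and $g\sim Q$. The minimax error is

$$R(m,N)=\inf_{\text{procedures}}\ \sup_P\ \mathbb E\,W(\widehat P,P).$$

Throughout, $L=\log N$. Constants $c,C>0$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $\gamma,c_*,C_*$.

**Theorem 1** *For every seminorm satisfying (1), and all $m\ge1$ and $N\ge3$,*

$$R(m,N)\asymp L^{-2}+m^{-1/4}L^{-3/4}+m^{-1}.$$

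*The upper bound is attained by drawing all delays in advance, independently, with density $\gamma t^{\gamma-1}$.*

The three terms dominate when $L\le m^{1/5}$, when $m^{1/5}\le L\le m$, and when $L\ge m$, respectively. By (1), it suffices to prove the upper bound for $\|\cdot\|_{\infty,\gamma}$ and the lower bound for $L_1[1/2,1]$.

### 3.2 Reduction to finite dimensions

A change of variables removes the steep part of a forgetting function. Put

$$G_f(s)=s\,f(s^{1/\gamma}),\qquad\text{so that}\qquad \|G_f-G_g\|_\infty=\|f-g\|_{\infty,\gamma}.$$

We expand $G_f$ in Alpert's piecewise affine orthonormal basis $(\phi_i)$ of $L_2[0,1]$ [2]. Level $0$ consists of $n_0=2$ affine functions. Level $j\ge1$ consists of $n_j=2^j$ functions, two for each dyadic interval of length $2^{1-j}$. These two are supported on that interval, affine on each half of it, and orthogonal to affine functions. In particular,

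$$\Big\|\sum_{i\text{ in level }j}b_i\phi_i\Big\|_\infty\le4\cdot2^{j/2}\max_i|b_i|. \tag{2}$$

Let $\theta_i(f)=\langle G_f,\phi_i\rangle$. A superscript $(j)$ denotes the level-$j$ block of a vector.

**Lemma 1** *For every $f\in\mathcal F$ and $j\ge 0$, we have $\|\theta^{(j)}(f)\|_1\le C2^{-3j/2}$. Discarding all levels above $J$ changes $G_f$ by at most $C2^{-J}$ in $L_\infty$.*

**Proof** By convexity, $f(t)=f(1)+\int(1-t/\sigma)_+\,d\nu(\sigma)$ for a positive measure $\nu$ on $(0,1]$ of mass $f(0)-f(1)\le1$. For a constant function, $G'$ is constant. For the hinge $(1-t/\sigma)_+$, the derivative $G'$ decreases from $1$ to $-1/\gamma$ and then jumps to $0$. Hence $G_f'$ has total variation at most $3/\gamma$.

If its variation inside an interval $I$ is $V_I$, then $G_f$ is within $|I|V_I$ of an affine function on $I$. The two coefficients attached to $I$ are therefore at most $|I|^{3/2}V_I$ in absolute value. Summing over $I$ proves the first claim for $j\ge1$, and level $0$ is bounded because $|G_f|\le1$. The second claim follows from (2). ■

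## 4 Estimation and measurement allocations

### 4.1 Unbiased estimates of polynomials

Give a participant the delays $U_1^{1/\gamma},\dots,U_m^{1/\gamma}$, where the $U_s$ are independent and uniform on $[0,1]$. Let $Y_1,\dots,Y_m$ be the responses, and let $\theta$ list finitely many of the coefficients. The next lemma is a form of Hoeffding's decomposition [9], written in multi-index notation.

**Lemma 2** *For every polynomial $q$ of degree at most $m$ there is a statistic $\widehat q$, linear in $q$, such that*

$$\mathbb E_f\,\widehat q=q(\theta(f)),\qquad \mathbb E_f\,\widehat q^{\,2}\le\sum_\beta\Big(\frac em\Big)^{|\beta|}\frac{\big(\partial^\beta q(\theta(f))\big)^2}{\beta!}.$$

**Proof** The vectors $Z_s=U_sY_s\,(\phi_i(U_s))_i$ are independent with mean $\theta$. Their covariance is at most the identity, by orthonormality and $|U_sY_s|\le1$.

Let $B$ be the unique symmetric function of $m$ vectors that is affine in each and satisfies $B(z,\dots,z)=q(z)$. Set $\widehat q=B(Z_1,\dots,Z_m)$. Writing $(m)_r=m!/(m-r)!$, uniqueness and Taylor's formula give

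$$\widehat q=\sum_{I\subseteq\{1,\dots,m\}}\frac{D^{|I|}q(\theta)\,[Z_s-\theta:s\in I]}{(m)_{|I|}}.$$

The terms are orthogonal, and those with $I\ne\emptyset$ have mean zero. When $|I|=r$, the numerator has second moment at most $\sum_{|\beta|=r}(r!/\beta!)(\partial^\beta q(\theta))^2$. Sum over the $\binom mr$ such sets and use $(m)_r\ge(m!)^{r/m}\ge(m/e)^r$. ■

### 4.2 Fixed allocation for the supremum objective

We add artificial noise to the coefficients and estimate the density of the result, approximating the noise density by polynomials. By Lemma 2, the cost depends on its derivatives. We therefore need noise that is small in all coordinates at once and has few rapidly varying coordinates.

#### 4.2.1 Constructing the kernel

**Lemma 3** *For all integers $n,T\ge1$ there is a probability density $K$ on $\mathbb R^n$, with $\int\|u\|_\infty K(u)\,du\le C$, that is a finite sum of terms $\prod_{i=1}^nk_i(u_i)$. Each term has a set $S$ of exceptional coordinates, numbers $\Omega_i>0$, and envelopes $g_i$, with the following properties.*

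1. *Each $k_i$ is entire and real on $\mathbb R$, and $|k_i^{(s)}|\le\Omega_i^s\,g_i$ on $\mathbb R$ for all $s\ge0$.*
2. *We have $\Omega_i\le CT$ for $i\notin S$, and $\sum_{i\in S}\Omega_i^2\le CnT^{-12}$.*
3. *For $i\in S$, the envelope $g_i$ is a positive multiple of $1/(1+u^2)$. If $T=1$, every coordinate is in $S$.*
4. *The masses $\prod_i\int g_i$ of the terms sum to at most $\exp(1/n+CnT^{-12})$.*

**Proof** Let $\psi$ be the 16-fold convolution of $\mathbf 1_{[-1,1]}$, scaled so that $\|\psi\|_2=1$. Its Fourier transform is a multiple of $(\sin\omega/\omega)^{16}$. For $r\ge1$, define $\psi_r$ by restricting this transform to $\pi(r-1)\le|\omega|<\pi r$.

The cuts fall at zeros of the transform, so each restriction is continuously differentiable. The restrictions have essentially disjoint supports, so both $(\psi_r)_r$ and $(u\psi_r)_r$ are orthogonal families. On the $r$th band, the transform and its derivative are $O(r^{-16})$. Plancherel's identity and one integration by parts give

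$$\|\psi_r\|_2\asymp r^{-16},\qquad \|u\psi_r\|_2\le C\|\psi_r\|_2,\qquad |\psi_r^{(s)}(u)|\le\frac{Cr^{-16}(4r)^s}{1+|u|}\quad(s\ge0). \tag{3}$$

*The density.* Let $r_1,\dots,r_n$ be independent with $\mathbb P(r_i=r)=\|\psi_r\|_2^2$. Call $(r_1,\dots,r_n)$ *good* if

$$\sum_i r_i^2\,\mathbf 1\{r_i>T\}\le A_0nT^{-12},$$

and *bad* otherwise. Each summand has mean at most $CT^{-29}$ and second moment at most $CT^{-27}$. For a large absolute constant $A_0$, Chebyshev's inequality gives $\mathbb P(\text{bad})\le1/(2n)$. Define

$$\Psi(u)=\prod_i\psi(u_i),\qquad \Psi_0(u)=\sum_{\text{good}}\prod_i\psi_{r_i}(u_i),\qquad K=\frac{\Psi_0^2}{\mathbb P(\text{good})}.$$

The sum is finite, and orthogonality shows that $K$ is a probability density. Orthogonality and (3) also give $\int u_i^2(\Psi-\Psi_0)^2\le C\,\mathbb P(\text{bad})$ for each $i$. Since $\Psi$ vanishes outside $[-16,16]^n$,

$$\int\|u\|_\infty K\le16+2\int\|u\|_2^2\,(\Psi-\Psi_0)^2\le16+Cn\,\mathbb P(\text{bad})\le C.$$

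*The low frequencies.* Put $\chi=\sum_{r\le T}\psi_r$. We claim that

$$|\chi^{(s)}|\le(CT)^s\,\overline\psi\quad(s\ge0),\qquad\text{where}\quad\overline\psi(u)=\psi(u)+\frac{CT^{-14}}{1+|u|}. \tag{4}$$

The spline $\psi$ is $C^{14}$, is positive on $(-16,16)$, and is a multiple of $y^{15}$ near the endpoints, where $y=16-|u|$. So for $1\le s\le14$, on its support,

$$|\psi^{(s)}|\le Cy^{15-s}\le CT^s(\psi+T^{-15}).$$

For $0\le s\le14$, summing (3) over $r>T$ gives $|\chi^{(s)}-\psi^{(s)}|\le CT^{s-15}/(1+|u|)$. For $s\ge15$, summing (3) over $r\le T$ gives $|\chi^{(s)}|\le C(4T)^sT^{-14}/(1+|u|)$. These bounds prove (4).

*The expansion.* Goodness does not distinguish among values $r_i\le T$. Hence $\Psi_0$ is a sum of distinct products whose factors are $\chi$ or $\psi_r$ with $r>T$. In the square, each factor is $\chi^2$, $\chi\psi_r$ or $\psi_r\psi_{r'}$. By (3), (4) and Leibniz's rule, property 1 holds with the following choices.

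| Factor | $\Omega_i$ | $g_i$ |
|---|---|---|
| $\chi^2$ | $CT$ | $\overline\psi^{\,2}$ |
| $\chi\psi_r$ | $Cr$ | $Cr^{-16}/(1+u^2)$ |
| $\psi_r\psi_{r'}$ | $C(r+r')$ | $C(rr')^{-16}/(1+u^2)$ |

Let $S$ be the set of coordinates of the last two kinds. Property 2 follows from goodness.

For one coordinate, the integrals of the envelopes of all possible factors sum to at most $1+CT^{-14}$. The normalizing constant $1/\mathbb P(\text{good})$ is at most $e^{1/n}$, and we absorb it into the first factor. This gives property 4.

If $T=1$, replace $\overline\psi^{\,2}$ by $C/(1+u^2)$ and put every coordinate in $S$. This gives property 3 and preserves the others after enlarging $C$. ■

#### 4.2.2 Estimating the smoothed population

In the next lemma, $d$ is the effective dimension and $e^{O(\ell)}$ is the variance that averaging over participants can absorb.

**Lemma 4** *There is a constant $C_0\ge1$ with the following property. Let $d$ be a power of two and let $\ell\ge d$. If $m\ge C_0\ell d^4$ and $L\ge C_0\ell$, then the allocation of Section 4.1 admits an estimator with*

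$$\sup_P\mathbb E\,W(\widehat P,P)\le\frac C{d\ell}.$$

**Proof** We use the norm $\|\cdot\|_{\infty,\gamma}$, in which $\mathcal F$ has diameter at most $1$. Write $d=2^{j_0}$ and $\eta=1/(d\ell)$. Keep levels $0,\dots,J$, where $J=\lceil\log_2(d\ell)\rceil$. For level $j$, put

$$a=j-j_0,\qquad w_j=\ell d^{3/2}\,2^{a/2+|a|/4},\qquad T_j=\lceil2^{a/4}\rceil.$$

For a coordinate $i$, we write $a_i$ and $w_i$ for the values at its level. Rescale the coefficients to $x_i(f)=w_i\theta_i(f)$. By Lemma 1 and $m\ge\ell d^4$,

$$\|x^{(j)}(f)\|_1\le C\ell\,2^{-a+|a|/4},\qquad \frac{w_j^2}m\le\frac\ell d\,2^{a+|a|/2}. \tag{5}$$

*Step 1: smoothing.* Let $K$ be the product over levels of the kernels of Lemma 3 with parameters $(n_j,T_j)$. If $f\sim P$ and $\xi\sim K$ are independent, then $x(f)+\xi$ has density

$$p_P(u)=\int K(u-x(f))\,dP(f).$$

Let $\Phi(u)=\sum_iu_i\phi_i/w_i$. By (2) and Lemmas 1 and 3,

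$$\mathbb E\|\Phi(x(f)+\xi)-G_f\|_\infty\le C2^{-J}+C\eta\sum_a2^{-|a|/4}\le C\eta.$$

Draws from $p_P$ and $p_Q$ can be coupled to agree except with probability $\frac12\|p_P-p_Q\|_1$. Extending this coupling to the underlying curves gives

$$W(P,Q)\le C\eta+\|p_P-p_Q\|_1. \tag{6}$$

It remains to estimate $p_P$ in $L_1$.

*Step 2: the terms of the kernel.* Multiplying out the levels writes $K$ as a finite sum of products. Fix one, with exceptional set $S$ and mass $\mu=\prod_i\int g_i$. Every coordinate outside $S$ has $a_i\ge1$.

The quantity $n_jT_j^{-12}$ is at most $2d\,2^a$ for $a\le0$ and at most $d\,4^{-a}$ for $a>0$. Combining this with Lemma 3 and (5) gives a constant $C_1$ such that, for all $x=x(f)$,

$$\sum_{i\in S}\Omega_i|x_i|\le C_1\ell d^2,\qquad \sum_{i\in S}\frac{\Omega_i^2w_i^2}m\le C_1\ell, \tag{7}$$

$$\sum_{i\notin S}2^{a_i/4}\Omega_i|x_i|\le C_1\ell,\qquad \sum_{i\notin S}16^{-a_i}\frac{\Omega_i^2w_i^2}m\le C_1\ell, \tag{8}$$

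and the masses of all terms sum to at most $e^{C_1\ell}$.

For the first bound in (7), use $\max_S\Omega_i\le C\sqrt d$ and $\|x\|_1\le C\ell d^{5/4}$. In the second, a level contributes at most $C\ell2^{3a/2}$ if $a\le0$ and $C\ell2^{-a/2}$ if $a>0$. In (8), a level contributes at most $C\ell2^{-a/4}$ and $C\ell2^{-a}$, respectively. The bound on the masses uses $\sum_j(1/n_j+n_jT_j^{-12})\le Cd\le C\ell$.

*Step 3: polynomial approximation.* Write the chosen term of $K(u-x)$ as $H_1H_2$, where $H_1$ contains the coordinates in $S$ and $H_2$ contains the rest. Let $\Gamma_1,\Gamma_2$ be the corresponding products of envelopes, each regarded as a function of its own coordinates.

Set $A=(8C_1+4)/\log2$. For fixed $u$, expand $H_1$ and $H_2$ in powers $x^\alpha$ about $x=0$. Let $q_1$ keep the monomials of $H_1$ with $|\alpha|\le A\ell d^2$. Let $q_2$ keep the monomials of $H_2$ with $a\cdot\alpha=\sum_ia_i\alpha_i\le A\ell$. If $C_0\ge2A$, then $q_1q_2$ has degree at most $m$.

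The coefficient of $x^\alpha/\alpha!$ in $H_k$ is at most $\Gamma_k(u)\Omega^\alpha$ in absolute value. Multiply the bound on each omitted monomial of $H_1$ by $2^{|\alpha|-A\ell d^2}\ge1$ and sum the exponential series. By (7), for $x=x(f)$ and every $\beta$,

$$|\partial_x^\beta(H_1-q_1)|\le\Gamma_1(u)(2\Omega)^\beta\,2^{-A\ell d^2}e^{2C_1\ell d^2}\le\Gamma_1(u)(2\Omega)^\beta e^{-(2C_1+1)\ell}. \tag{9}$$

For $H_2$, use the multiplier $2^{(a\cdot\alpha-A\ell)/4}$ and (8):

$$|H_2-q_2|\le\Gamma_2(u)\,2^{-A\ell/4}e^{C_1\ell}=\Gamma_2(u)e^{-(C_1+1)\ell}. \tag{10}$$

Summing over the retained monomials instead gives

$$|\partial_x^\beta q_2|\le\mathbf 1\{a\cdot\beta\le A\ell\}\,\Gamma_2(u)\,\Omega^\beta e^{C_1\ell}. \tag{11}$$

Now $H_1H_2-q_1q_2=H_1(H_2-q_2)+(H_1-q_1)q_2$, and $|H_1|\le\Gamma_1(u-x)$. Therefore

$$\int|H_1H_2-q_1q_2|\,du\le2\mu\,e^{-(C_1+1)\ell}. \tag{12}$$

*Step 4: variance.* Let $\widehat q_u$ be the unbiased estimate of $q_1q_2$ from Lemma 2. Put

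$$\Gamma^*(u)=\sup_{f\in\mathcal F}\Gamma_1(u-x(f)).$$

Since $0\in\mathcal F$, we have $\Gamma_1\le\Gamma^*$, and (9) gives $|\partial_x^\beta q_1|\le2\Gamma^*(u)(2\Omega)^\beta$.

Insert this bound and (11) into Lemma 2, using $\partial_\theta^\beta=w^\beta\partial_x^\beta$ and bounding the indicator by $16^{A\ell-a\cdot\beta}$. The sum over $\beta$ factorizes, and (7) and (8) yield

$$\mathbb E_f\,\widehat q_u^{\,2}\le4\,\Gamma^*(u)^2\,\Gamma_2(u)^2\;e^{2C_1\ell}\,16^{A\ell}\,e^{5eC_1\ell}. \tag{13}$$

We next show that $\int\Gamma^*\le e^{C\ell}\int\Gamma_1$. Form an integer vector $z(f)$ from $x(f)$ by rounding the $2d$ coordinates with $a_i\le0$ toward zero and setting all others to zero. By (5), $\|x(f)-z(f)\|_1\le C\ell$. By property 3 of Lemma 3, $\log\Gamma_1$ is 1-Lipschitz for $\|\cdot\|_1$. Hence

$$\Gamma_1(u-x(f))\le e^{C\ell}\,\Gamma_1(u-z(f)).$$

It now suffices to count the vectors $z(f)$. At most $(2e(1+b/n))^n$ points of $\mathbb Z^n$ have $\|z\|_1\le b$. By (5), the logarithm of the number of possible $z(f)$ is at most

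$$C\sum_{a\le0}d\,2^a\big(1+\log(\ell/d)+|a|\big)\le Cd\big(1+\log(\ell/d)\big)\le C\ell.$$

This proves the claim. Together with (13), it gives

$$\int\sup_f\big(\mathbb E_f\,\widehat q_u^{\,2}\big)^{1/2}du\le\mu\,e^{C\ell}. \tag{14}$$

*Step 5: the estimator.* Define $\widehat p(u)$ by summing $\widehat q_u$ over the terms of $K$ and averaging over the $N$ independent participants. Summing (12) and (14) over the terms gives

$$\mathbb E\|\widehat p-p_P\|_1\le2e^{-\ell}+N^{-1/2}e^{C_2\ell},$$

where $C_2$ does not depend on $C_0$. If $C_0\ge2C_2+2$, the right side is at most $3e^{-\ell}\le3\ell^{-2}\le3\eta$.

Choose $\widehat P$ to minimize $\|p_Q-\widehat p\|_1$ over populations $Q$, up to an additive $\eta$. This can be done measurably because $L_1$ is separable. Then $\|p_{\widehat P}-p_P\|_1\le2\|\widehat p-p_P\|_1+\eta$, and (6) completes the proof. ■

**Proof of the upper bound in Theorem 1** Put $\ell=\min(m,L)/C_0$. If $\ell<1$, the claimed rate is bounded below by a constant and any estimator will do. Otherwise, let $d\ge1$ be the largest power of two not exceeding $\min\{\ell,(m/(C_0\ell))^{1/4}\}$. Lemma 4 gives an error of at most

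$$C\big(\ell^{-2}+m^{-1/4}\ell^{-3/4}\big)\le C\big(L^{-2}+m^{-1/4}L^{-3/4}+m^{-1}\big).\qquad■$$

### 4.3 Limits of adaptive allocation

#### 4.3.1 Populations with matching moments

Let $f_0(t)=\frac14+\frac18(2-t)^2$. It takes values in $[\frac38,\frac34]$ and satisfies $f_0'\le-\frac14$ and $f_0''=\frac14$. Fix a smooth nonzero function $\zeta$ supported in $(0,1)$ with $|\zeta|,|\zeta'|,|\zeta''|\le\frac1{16}$. For an integer $d\ge1$ and $v\in[-1,1]^d$, define

$$f_v(t)=f_0(t)+d^{-2}\sum_{k=1}^dv_k\,\zeta\big(d(2t-1)-k+1\big).$$

The bumps have disjoint supports in $[1/2,1]$. Each $f_v$ lies in $\mathcal F$, and $\|f_v-f_{v'}\|\ge cd^{-3}\|v-v'\|_1$.

**Lemma 5**

1. *For every $M\ge1$, there are at least $M^d$ functions $f_v$ with pairwise distances at least $c/(Md^2)$.*
2. *For every integer $D\ge d$, there are finitely supported populations $P,Q$ on these functions under which $v$ has the same moments up to total degree $D$, and whose supports are at distance at least $c/(dD)$.*

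**Proof** A $\|\cdot\|_1$-ball of radius $d/(eM)$ has volume at most $(2/M)^d$. A maximal subset of $[-1,1]^d$ with that separation therefore has at least $M^d$ points. This proves the first claim.

For the second, take $M=6D/d$. The polynomials of degree at most $D$ form a space of dimension $\binom{D+d}d\le(2eD/d)^d<M^d$. Some nonzero signed measure on the separated set thus annihilates all of them, including the constants. Normalize its positive and negative parts to obtain $P$ and $Q$. ■

#### 4.3.2 Indistinguishability under adaptive sampling

**Lemma 6** *Let $P,Q$ be as in Lemma 5. For every procedure, the total variation distance between the laws of the full record under $P$ and $Q$ is at most $N2^{-D}\exp\big(m/(24d^4)\big)$. It is zero if $D\ge m$.*

**Proof** First consider one participant and a deterministic adaptive strategy, padded to exactly $m$ trials. The likelihood ratio of $f_v$ to $f_0$ is $\prod_{s\le m}(1+X_s)$, where

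$$X_s=\frac{\big(f_v(t_s)-f_0(t_s)\big)\big(Y_s-f_0(t_s)\big)}{f_0(t_s)\big(1-f_0(t_s)\big)}.$$

Write $\prod_s(1+zX_s)=\sum_{r=0}^mz^r\Lambda_r(v)$. For each fixed record, $\Lambda_r$ is a homogeneous polynomial of degree $r$ in $v$.

Under $f_0$ and conditionally on the past, $X_s$ has mean zero and second moment at most $1/(48d^4)$. For complex $z$ with $|z|=2$, successive conditioning gives

$$\mathbb E_{f_0}\Big|\prod_s(1+zX_s)\Big|^2\le\exp\big(m/(12d^4)\big).$$

Averaging over the circle and applying Parseval's identity shows that $\mathbb E_{f_0}|\Lambda_r(v)|\le2^{-r}\exp(m/(24d^4))$. The terms with $r\le D$ have the same average under $P$ and $Q$. Summing over $D<r\le m$ proves both claims for $N=1$.

For general $N$, change the participants' laws from $P$ to $Q$ one at a time. Generate each participant's responses from a private sequence of uniform variables. When changing participant $i$, condition on the procedure's randomness and on everyone else's curves and uniform variables. The procedure is then a deterministic adaptive strategy for participant $i$, and the full record is a function of that participant's responses. Apply the one-participant bound to each of the $N$ changes. ■

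**Lemma 7** *For all $m\ge1$ and $N\ge3$, there are two populations whose supports are at distance at least*

$$c\Big(\min\{m^{-2/5},\,m^{-1/4}L^{-3/4}\}+m^{-1}\Big)$$

*and whose records are within total variation $1/2$ under every procedure.*

**Proof** If $L>m$, apply Lemmas 5 and 6 with $d=1$ and $D=m$. Otherwise take

$$D=\lceil4\max(L,m^{1/5})\rceil,\qquad d=\lceil(m/D)^{1/4}\rceil.$$

Then $d\le D\le4m$ and $d\le3(m/D)^{1/4}$. The separation is at least $cm^{-1/4}D^{-3/4}$, which has the stated order. Since $m\le Dd^4$, Lemma 6 bounds the total variation by $Ne^{-D/2}\le1/N$. ■

**Proof of the lower bound in Theorem 1** Let $P,Q$ be the populations of Lemma 7. By the triangle inequality, every procedure has expected error at least $W(P,Q)/4$ under one of them. This gives the required bound when $L\ge m^{1/5}$.

It remains to prove $R(m,N)\ge cL^{-2}$. Lemma 5, with $M=2$ and $d=\lceil\log_2(4N)\rceil$, gives $4N$ functions separated by $\rho=cL^{-2}$. Arrange them in $2N$ pairs. Select one function from each pair by a fair coin, and let $P$ be uniform on the selected functions.

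Even if $f_1,\dots,f_N$ are revealed exactly, at least $N$ pairs remain unseen. Form $P'$ by reversing the selection in all unseen pairs. Given the revealed curves, $P$ and $P'$ have the same conditional law, and $W(P,P')\ge\rho/2$. Every estimator therefore has average error at least $\rho/4$. ■

## 5 Measuring individual differences

Theorem 1 gives the requirements for a study. Up to constants, accuracy $\epsilon$ is attainable for small $\epsilon$ exactly when

$$\log N\gtrsim\epsilon^{-1/2},\qquad m\gtrsim\epsilon^{-1},\qquad m(\log N)^3\gtrsim\epsilon^{-4}.$$

At the smallest feasible order of $\log N$, each person needs order $\epsilon^{-5/2}$ trials. This falls to order $\epsilon^{-1}$ when $\log N$ reaches order $\epsilon^{-1}$.

Measuring one person is more expensive. Lemma 7 with $N=3$ implies that even adaptive procedures need order $\epsilon^{-5/2}$ trials in the worst case, since a more accurate estimate would reveal which support the curve came from.

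In the supremum norm on $[1/2,1]$, fixed allocations need order $\epsilon^{-3}$ trials for one person, by the chord argument of [14]. Among $\lceil m^{1/3}\rceil$ equal subintervals, one receives at most $m^{2/3}$ trials on average. Place a kink at its midpoint $t_*$ by taking $f(t)=\frac14+\frac12(t_*-t)_+$. Replacing $f$ by its chord on that subinterval moves the curve by order $m^{-1/3}$ at bounded Kullback–Leibler cost. Theorem 1 shows that this weakness of fixed allocations does not carry over to populations.

A study may instead concern one summary chosen in advance, such as the mean distance of people's curves from the family of power laws. The term $L^{-2}$ then disappears. For a functional $h$ on $\mathcal F$, let $R_h(m,N)$ be the minimax expected absolute error for estimating $\int h\,dP$.

**Theorem 2** *With the supremum taken over all $h$ that are 1-Lipschitz in $L_2[0,1]$,*

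$$\sup_hR_h(m,N)\asymp N^{-1/2}+\min\{m^{-2/5},\,m^{-1/4}L^{-3/4}\}+m^{-1}.$$

**Proof** If $L\ge m^{1/5}$, estimate by $\int h\,d\widehat P$ and apply Theorem 1.

Otherwise, estimate each curve separately from uniform random delays. Convex functions from $[0,1]$ to $[0,1]$ have $L_2$ covering numbers at most $\exp(C\delta^{-1/2})$ at radius $\delta$ [7], so $\mathcal F$ contains a $\delta$-net of this order of size. Least squares over $M$ candidates, with candidates and responses in $[0,1]$, has expected squared error at most twice that of the best candidate plus $C(1+\log M)/m$ [8, Theorem 7.1]. Taking $\delta=m^{-2/5}$ gives $\mathbb E\|\widehat f_i-f_i\|_2\le Cm^{-2/5}$. The average of the $h(\widehat f_i)$ then has error at most $Cm^{-2/5}+N^{-1/2}$.

For the lower bound, use Lemma 7 with $h$ equal to the distance from the support of the first population. The term $N^{-1/2}$ follows from populations supported on the constant functions $0$ and $1$, with $h(f)=\|f\|_2$. That problem is the estimation of a Bernoulli mean from $N$ draws. ■

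For the hardest summaries, then, averaging individual estimates is rate-optimal until $\log N$ reaches order $m^{1/5}$. Beyond that point, pooling the raw responses improves on the rate $m^{-2/5}$.

## 6 Discussion

Forgetting functions form an infinite-dimensional class, yet in a large enough study their distribution requires the same order of trials per person as a distribution of coin biases. The dimension shows up in the number of participants and in the intermediate rate $m^{-1/4}(\log N)^{-3/4}$, which takes the place of the scalar rate $(m\log N)^{-1/2}$.

The weight at zero in (1) cannot be removed for the full class. The hinges $(1-2^kt)_+$ are pairwise at distance at least $1/2$ in the unweighted supremum norm, so the last argument of Section 4.3 gives a constant lower bound for every $N$. If slopes are bounded by $1$, the proof applies with $G_f=f$, uniform delays, and $Y_s$ in place of $U_sY_s$. Theorem 1 then holds in the unweighted supremum norm.

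These results concern worst-case information. The constants are large, and we give no efficient implementation of the estimator. Adaptivity may still help for particular populations, and it does help when a particular person's curve is the goal. Whether the nonparametric maximum likelihood estimator attains the rate of Theorem 1, as it attains the scalar rates in [16], remains open.
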